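\documentclass[letterpaper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\view}{\operatorname{view}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sm}[1]{\left(\begin{smallmatrix}#1\end{smallmatrix}\right)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Identification for Tree-Shaped Structural Causal Models\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

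\begin{document}
\maketitle

\begin{abstract}
We consider linear structural causal models (SCMs) in which the directed edges form a tree, the bidirected edges are arbitrary, and the variables are vectors of a common dimension $d$. Every direct effect is then a $d\times d$ matrix. For $d=1$, Gupta and Bl\"aser solve the generic identification problem in randomized polynomial time, and van der Zander recently found a deterministic graphical criterion. We solve the problem for every $d$. An effect generically has $1$, $2^d$, or $\binom{2d}{d}$ complex solutions, or a family of solutions of dimension $d^2$ or $d(d-1)/2$. The case that applies can be read off the graph deterministically in time $O(n^2)$ for $n$ edges in the tree, independently of $d$, and also in logarithmic space. Deciding identifiability is $\mathsf L$-complete, which is new even for $d=1$. We construct rational formulas for all unique solutions in polynomial time. If the dimensions $1$ and $2$ may be mixed, counting the solutions becomes $\#\mathsf P$-hard.
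\end{abstract}

\section{Introduction}

A linear structural causal model (SCM) explains each observed quantity as a linear function of its direct causes and an error term \citep{bollen,pearl}. The quantities often come in groups. A panel study, for instance, records the same $d$ features in every wave, and each feature may influence all features of the next wave. We therefore consider random vectors $V_0,\dots,V_n$ with values in $\mathbb R^d$. The model is \emph{tree-shaped} if
\[
V_0=\epsilon_0,\qquad V_i=\Lambda_iV_{p(i)}+\epsilon_i\quad(1\le i\le n),
\]
where the edges $p(i)\to i$ form a tree with root $0$ and the $\Lambda_i$ are unknown $d\times d$ matrices. A bidirected edge $i\leftrightarrow j$ allows the block $\Omega_{ij}=\Cov(\epsilon_i,\epsilon_j)$ to be arbitrary. If the edge is missing, the block is zero. The diagonal blocks are restricted only by the positive definiteness of $\Omega$.

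As an example, take the path $0\to1\to2$ with the single bidirected edge $1\leftrightarrow2$, and write $\Sigma_{ij}=\Cov(V_i,V_j)$. Then $\Lambda_2=\Sigma_{20}\Sigma_{10}^{-1}$, and $V_0$ acts as a set of $d$ instruments. In general,
\begin{equation}\label{eq:sigma}
\Sigma_{ij}=\sum_{k\preceq i}\sum_{l\preceq j}L_{ik}\,\Omega_{kl}\,L_{jl}^T .
\end{equation}
Here $k\preceq i$ means that $k$ lies on the path from $0$ to $i$, and $L_{ik}=\Lambda_i\Lambda_{p(i)}\cdots$ is the product of the effects between $k$ and $i$, with $L_{ii}=I$. The \emph{identification problem} asks how many values of $\Lambda_i$ are compatible with $\Sigma$ for generic parameters, and how to compute them.

Our model is an ordinary SCM on $d(n+1)$ scalar variables, in which every tree edge has become a complete bipartite graph. Its directed part has in-degree $d$ and treewidth at least $d$. For general SCMs, instrumental sets \citep{brito}, half-treks \citep{foygel}, and auxiliary cutsets \citep{kumor} give sufficient conditions. Identifying formulas of bounded degree can be found in quasi-polynomial time \citep{hollering}. The complete methods use Gr\"obner bases \citep{garcia} or polynomial space and exponential time \citep{doerfler}. Grouped variables have been studied in the nonparametric setting by \citet{anand}, where instruments alone do not identify an effect.

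Much more is known for trees with $d=1$. \Citet{zander22} identify effects from cycles of missing edges. \citet{gupta} prove that every effect has one, two, or infinitely many solutions. They decide between these cases in randomized polynomial time and produce formulas with at most one square root. \citet{briefs} reduce the running time to $O(n^3\log^2n)$. The strongest result so far is by \citet{zander26}, who gives a complete graphical criterion for $d=1$, evaluates it deterministically in time $O(n^2)$, and shows that unique solutions are rational.

\subsection{Our Results}

We give a complete deterministic solution for every $d$. As in the scalar case, the problem splits into components, and a component is identified if the root is an instrument for one of its nodes. With every other component $K$ we associate a graph, its \emph{skeleton}. Let $\mu$ be the cycle rank of the skeleton and $\kappa$ the number of its odd pieces (Definition~\ref{def:skeleton}). Table~\ref{tab} gives the generic number of values of every effect in $K$.

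\begin{table}[h]
\centering
\begin{tabular}{clll}
\hline
Type & Condition & $d\ge2$ & $d=1$\\
\hline
I & $\mu=0$, $\kappa=0$ & $\infty$, dimension $d^2$ & $\infty$\\
II & $\mu=0$, $\kappa=1$ & $\infty$, dimension $d(d-1)/2$ & $2$\\
III & $\mu=1$, $\kappa=0$, $K$ not bipartite & $2^d$ & $2$\\
IV & $\mu=1$, $K$ bipartite, the cycle of the skeleton & $\binom{2d}{d}$ & $2$\\
 & meets both colour classes of $K$ & &\\
V & all other cases & $1$ & $1$\\
\hline
\end{tabular}
\caption{The number of complex solutions of a component without instrumented nodes.}\label{tab}
\end{table}

In types I--IV there are generically at least two \emph{real} solutions. In type V we construct a rational formula, as an arithmetic circuit, in time polynomial in $n$ and $d$. So real uniqueness, complex uniqueness, and rational identifiability coincide, and they do not depend on $d$. Finiteness does depend on $d$: the scalar case of two solutions splits into three cases, one of which is infinite for all $d\ge2$.

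All types can be computed in time $O(n^2)$, and also in logarithmic space (Theorem~\ref{thm:main}). Deciding identifiability is $\mathsf L$-complete for every $d$ (Corollary~\ref{cor:L}). For $d=1$, the criterion and the time bound are van der Zander's, and only the space complexity is new. The common dimension is essential for efficient counting: with dimensions $1$ and $2$ mixed, the problem is $\#\mathsf P$-hard (Theorem~\ref{thm:hard}).

We take the rank of an edge and the multiplication of weights along walks from \citet{gupta}. Views, the view graph, and the normalization of the true effects come from \citet{zander26}. His proof linearizes the equations by inverting the difference of two solutions. For matrices, this difference can be singular without being zero, and in types III and IV this happens for all but one of the alternative solutions. We instead describe solutions as invariant subspaces, as is classical for Riccati equations \citep{potter}. Our main new tool is a limit of the error covariances in which noncommutative products along walks become sums (Section~\ref{sec:limit}).

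\section{Preliminaries}

Let $M=(V,D,B)$ be a mixed graph on $V=\{0,\dots,n\}$ whose directed edges $D$ form a tree with root $0$. A pair of distinct nodes that is not in $B$ is a \emph{missing edge}. We write $k\sim j$ if $k=j$ or $k\leftrightarrow j\in B$. When we discuss nodes $i$ and $j$, their parents are called $p$ and $q$.

Let $\Theta$ be the complex affine space of all $(\Lambda,\Omega)$ such that $\Omega$ is symmetric and $\Omega_{kl}=0$ for $k\not\sim l$. We regard $\Cov$ as the bilinear form given by (\ref{eq:sigma}). By \emph{real parameters} we mean real points of $\Theta$ with $\Omega$ positive definite. A property is \emph{generic} if it holds on a nonempty Zariski-open subset of $\Theta$. It then holds for almost all real parameters. To prove that a Zariski-open condition is generic, it suffices to find one point that satisfies it.

A \emph{solution} is a tuple $\Lambda'$ of complex matrices whose residuals $\epsilon'_0=V_0$ and $\epsilon'_i=V_i-\Lambda'_iV_{p(i)}$ satisfy
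\begin{equation}\label{eq:system}
\Cov(\epsilon'_i,\epsilon'_j)=0\qquad\text{for all missing edges }\{i,j\}.
\end{equation}
Setting $\Omega'=\Cov(\epsilon',\epsilon')$ identifies the solutions with the points of $\Theta$ that give the same $\Sigma$. For real parameters and real $\Lambda'$, the matrix $\Omega'$ is automatically positive definite. We call $\Lambda_i$ \emph{identifiable} if, generically, all solutions have $\Lambda'_i=\Lambda_i$.

\subsection{Notions from the Scalar Case}

The following definitions are those of \citet{zander26}, partly renamed. We prove everything that we need about them.

A node $j\ge1$ is \emph{instrumented} if $0\not\sim j$. For a missing edge $\{i,j\}$ with $i,j\ge1$, the \emph{view} $\view_j(i)$ is the node $k\preceq i$ closest to $i$ with $k\sim j$. It can fail to exist only if $j$ is instrumented. The edge has \emph{full rank} if both $\view_j(i)$ and $\view_i(j)$ exist. These are the rank-2 edges of \citet{gupta}. A \emph{component} is a connected component of the graph of full-rank edges on $\{1,\dots,n\}$. It is \emph{free} if it has no instrumented node.

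The \emph{view graph} of a free component $K$ has, for each edge $\{i,j\}$ of $K$, an edge between the pairs $(i,\view_i(j))$ and $(j,\view_j(i))$. Its vertices are the pairs that occur in this way. We call a vertex $(j,k)$ a \emph{port} of $j$.

\subsection{Generic Fibres and Normalization}

\begin{lemma}\label{lem:fibre}
If generically $\Lambda_i=f(\Sigma)$ for some function $f$, then $\Lambda_i$ is identifiable.
\end{lemma}

\begin{proof}
Let the identity hold on the nonempty Zariski-open set $O$. Let $e$ be $\dim\Theta$ minus the dimension of the image of (\ref{eq:sigma}). By the theorem on the dimension of fibres, every irreducible component of a fibre has dimension at least $e$, while a generic fibre meets $\Theta\setminus O$ in a set that is empty or of dimension less than $e$. Hence $O$ is dense in a generic fibre. As $\Lambda'_i$ is constant on this dense part, it is constant on the fibre.
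\end{proof}

Replacing each $V_i$ by $\gamma_iV_i$ with $\gamma_i$ invertible preserves the zero blocks of $\Omega$. It maps solutions to solutions by $\Lambda'_i\mapsto\gamma_i\Lambda'_i\gamma_{p(i)}^{-1}$. One consequence is that counting matrices also settles the problem for the individual scalar effects.

\begin{lemma}\label{lem:entries}
If $\Lambda'_i$ generically takes at least $k$ values, then so does each of its entries.
\end{lemma}

\begin{proof}
The set of parameters at which a given entry takes at least $k$ values is constructible. If this property is not generic, it fails on a nonempty Zariski-open set $O$. Take $\theta\in O$ at which $\Lambda'_i$ takes $k$ distinct values. For generic $\gamma$, the transformed point is still in $O$, and the $k$ transformed matrices differ in the given entry. This is a contradiction.
\end{proof}

Generically we may choose $\gamma_i=L_{i0}^{-1}$, which makes every true effect the identity. For statements that do not depend on bases, we can therefore assume that
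\[
\Lambda_i=I\text{ for all }i,\qquad V_i=\sum_{k\preceq i}\epsilon_k,\qquad\Omega\text{ is generic}.
\]
We make this assumption in the analysis. The formulas that we output use only $\Sigma$.

\section{Edges of Full Rank}

For $j\ge1$ and $k\sim j$, let
\[
C_{(j,k)}=\Cov(V_k,\epsilon_j)=\sum_{m\preceq k}\Omega_{mj}.
\]
The \emph{scalar substitution} sets $\Omega_{kl}=\omega_{kl}I$, with indeterminates $\omega_{kl}=\omega_{lk}$ for $k\sim l$. It turns $C_{(j,k)}$ into $c_{(j,k)}I$ for a linear form $c_{(j,k)}$. This form contains $\omega_{kj}$, and otherwise only variables $\omega_{mj}$ with $m\prec k$. This triangular structure gives:

\begin{observation}\label{obs:indep}
For fixed $j$, the forms $c_{(j,k)}$ with $k\sim j$ are linearly independent. In particular, every $C_{(j,k)}$ is generically invertible.
\end{observation}

Let $W_i$ be the $2d$-dimensional space spanned by the coordinates of $V_i$ and $V_p$. A candidate $\Lambda'_i$ corresponds to the subspace $U'_i\subseteq W_i$ spanned by the coordinates of $\epsilon'_i$. We write $U_i$ for the true subspace. Equation (\ref{eq:system}) says that $U'_i$ and $U'_j$ are orthogonal under the pairing $\Cov$ of $W_i$ with $W_j$. In the \emph{observable bases} $(V_i,V_p)$ and $(V_j,V_q)$, this pairing has the matrix
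\[
S_{ij}=\begin{pmatrix}\Sigma_{ij}&\Sigma_{iq}\\ \Sigma_{pj}&\Sigma_{pq}\end{pmatrix},
\]
and $U'_i$ is the row space of $(I,-\Lambda'_i)$.

For the analysis we use the bases $(\epsilon_i,V_p)$ and write elements of $W_i$ as row vectors $(x,y)$. Then $U_i=\{(x,0)\}$. A $d$-dimensional subspace comes from a matrix $\Lambda'_i$ if and only if it is a complement of $P=\{(0,y)\}$. We call such subspaces \emph{admissible}. The matrix $\Cov(V_p,\epsilon_j)$ equals $C_{(j,\view_j(i))}$ if the view exists, and is zero otherwise. So the pairing of a full-rank edge has the matrix
\begin{equation}\label{eq:H}
H_{ij}=\begin{pmatrix}0&C_a^T\\ C_b&\Sigma_{pq}\end{pmatrix}=H_{ji}^T,
\qquad a=(i,\view_i(j)),\quad b=(j,\view_j(i)).
\end{equation}

\begin{lemma}\label{lem:components}
The following holds generically. If $j$ is instrumented, then $\Lambda'_j=\Sigma_{j0}\Sigma_{q0}^{-1}$ in every solution. Along a full-rank edge, every solution satisfies
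\begin{equation}\label{eq:propagate}
\Lambda_j'^T=(\Sigma_{iq}-\Lambda'_i\Sigma_{pq})^{-1}(\Sigma_{ij}-\Lambda'_i\Sigma_{pj}).
\end{equation}
The solution set is a product over the components. A component that is not free contributes one point. A free component is constrained only by its own edges.
\end{lemma}

\begin{proof}
The equation of a missing edge $\{0,j\}$ is $\Sigma_{j0}=\Lambda'_j\Sigma_{q0}$. The matrix $\Sigma_{q0}$ is generically invertible, since it equals $I$ for $\Omega=I$.

For a full-rank edge, $H_{ij}$ is invertible by Observation~\ref{obs:indep}, and hence so is $S_{ij}$. Thus $(\Psi_1,\Psi_2)=(I,-\Lambda'_i)S_{ij}$ has rank $d$. The equation of the edge is $\Psi_1=\Psi_2\Lambda_j'^T$. It forces $\Psi_2$ to be invertible and gives (\ref{eq:propagate}).

For any other missing edge $\{i,j\}$ with $i,j\ge1$, one view does not exist, say $\view_j(i)$. Then $j$ is instrumented, so $\epsilon'_j=\epsilon_j$. This vector is uncorrelated with both $\epsilon_i$ and $V_p$, and the equation holds for every $\Lambda'_i$.
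\end{proof}

From now on, $K$ is a free component. A \emph{projective solution} of $K$ is a family $(U'_i)_{i\in K}$ of $d$-dimensional subspaces that are orthogonal along the edges of $K$. The solutions of $K$ are the projective solutions that are admissible at every node.

\section{Composition Along Walks}

Let $K^\pm$ be the bipartite double cover of $K$. It has \emph{signed nodes} $i^+$ and $i^-$, and the two edges $i^+j^-$ and $j^+i^-$ for each edge $\{i,j\}$. Let $\iota$ be the involution that swaps the signs. Put $J=\sm{0&I\\I&0}$ and $E(Z)=\sm{I&0\\Z&I}$. The step from $i^+$ to $j^-$ gets the weight
\begin{equation}\label{eq:T}
T_{ij}=H_{ij}J=\begin{pmatrix}C_a^T&0\\ \Sigma_{pq}&C_b\end{pmatrix}
=\diag(C_a^T,I)\,E(\Sigma_{pq})\,\diag(I,C_b),
\end{equation}
and the opposite step gets $T_{ij}^{-1}$. The weight $T_w$ of a walk $w$ is the product of its steps from left to right. All weights are lower block triangular.

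Fix a node $r\in K$. A closed walk $w$ at $r^+$ gives a linear map $T_w$ of $W_r$. A walk $u$ from $r^+$ to $r^-$ exists if and only if $K$ is not bipartite, and it gives a bilinear form $F_u=T_uJ$ on $W_r$. Using the $S_{ij}$ in place of the $H_{ij}$ yields the same maps and forms in the observable basis, so they can be computed from $\Sigma$. From $H_{ji}=H_{ij}^T$ we get $T_{\iota w}=JT_w^{-T}J$, first for single steps and then for all walks. In particular,
\begin{equation}\label{eq:double}
T_{u\cdot\iota u}=F_uF_u^{-T}.
\end{equation}

Given a family $(U'_i)$, put $U'_{i^+}=U'_i$, and let $U'_{i^-}$ be the orthogonal complement of $U'_i$ under the form $J$. Orthogonality along $\{i,j\}$ then reads $U'_{i^+}T_{ij}=U'_{j^-}$. Since $P$ is its own orthogonal complement under $J$, the space $U'_{i^-}$ is a complement of $P$ if and only if $U'_i$ is admissible.

\begin{lemma}\label{lem:walks}
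Let all $H_{ij}$ in $K$ be invertible. The map $(U'_i)\mapsto U'_r$ identifies the projective solutions with the $d$-dimensional subspaces of $W_r$ that are invariant under the weights of all closed walks at $r^+$ and, if $K$ is not bipartite, isotropic for one fixed form $F_u$.
\end{lemma}

\begin{proof}
The conditions are necessary, and $U'_r$ determines the family. Conversely, an invariant subspace can be transported consistently to all signed nodes reachable from $r^+$. If $K$ is bipartite, these form a copy of $K$, and we are done. Otherwise the positive and the negative nodes give two families $(U'_i)$ and $(U''_i)$, with $U'_i$ orthogonal to $U''_j$ for all adjacent $i,j$. Isotropy means that $U'_r=U''_r$. If $U'_i=U''_i$, then $U'_j=U''_j$ for every neighbour $j$, since both are the orthogonal space of $U'_i$. So the two families agree.
\end{proof}

\subsection{The Skeleton}

\begin{definition}\label{def:skeleton}
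A \emph{piece} is a connected component of the view graph of $K$. It is \emph{odd} if it is not bipartite. The \emph{skeleton} $\Gamma$ is the multigraph whose vertices are the nodes of $K$ and the pieces. Its edges are the ports: each port joins its node to its piece. The skeleton is connected. We let $\kappa$ be the number of odd pieces and
\[
\mu=\#\text{ports}-|K|-\#\text{pieces}+1 .
\]
The \emph{type} of $K$ is defined by the conditions in Table~\ref{tab}.
\end{definition}

\begin{example}
Let the missing edges be exactly $12,23,13$. If $1,2,3$ are children of the root, all views are $0$. The view graph is a triangle and the type is II. If the tree is the path $0\to1\to2\to3$, the view graph is the path with vertices $(2,0),(1,1),(3,0),(2,2)$, and the type is III. Both models have two solutions for $d=1$. For $d=2$, the first has infinitely many and the second has four. On the path $0\to\dots\to4$, the missing edges $12,23,34,14$ give type IV, while $12,24,34,13$ give type V.
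\end{example}

\begin{remark}
The scalar criterion of \citet{zander26} counts the ports minus the bipartite pieces. This number is $|K|-1+\mu+\kappa$. The example shows that for $d\ge2$ one needs $\mu$ and $\kappa$ separately.
\end{remark}

Applying the same construction to $K^\pm$ gives signed ports $a^\pm$, signed pieces, and a signed skeleton $\Gamma^\pm$. A bipartite piece gives two signed pieces, which $\iota$ swaps. An odd piece gives one, which $\iota$ fixes. Let $\tilde\Gamma$ be the connected component of $r^+$ in $\Gamma^\pm$. If $K$ is bipartite, then $\kappa=0$ and $\tilde\Gamma\cong\Gamma$, with the signs as colours. Otherwise $\tilde\Gamma=\Gamma^\pm$, and counting vertices and edges shows that its cycle rank is
\begin{equation}\label{eq:rank}
2\mu+\kappa-1 .
\end{equation}

A walk in $K^\pm$ projects to a walk in $\Gamma^\pm$: each step goes from a node to a piece and on to the next node. Conversely, a walk between two nodes of $\Gamma^\pm$ has a \emph{lift} to $K^\pm$. It is obtained by replacing each passage through a signed piece by a path in that piece between the two ports used. At the inner ports of such a path, the lift enters and leaves the node by the same port. So the lift projects to the given walk up to backtracking.

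\subsection{Walks Inside a Piece}

A cycle of $\Gamma^\pm$ is \emph{one-sided} if all its nodes have the same sign. Two parallel edges count as a cycle. The next lemma is a matrix counterpart of Lemma~13 of \citet{zander26}.

\begin{lemma}\label{lem:flat}
If there is no one-sided cycle, then $T_w$ depends only on the projection of $w$ to $\Gamma^\pm$ with all backtracking removed.
\end{lemma}

\begin{proof}
Consider a closed walk inside a signed piece, through ports of $i_1^+,j_1^-,\dots,i_m^+,j_m^-,i_{m+1}^+=i_1^+$. We claim that
\begin{equation}\label{eq:flat}
\sum_{s=1}^m\bigl(\Sigma_{p(i_s)p(j_s)}-\Sigma_{p(i_{s+1})p(j_s)}\bigr)=0 .
\end{equation}
In the notation of (\ref{eq:H}), $\Sigma_{ij}=\Sigma_{pq}+C_a^T+C_b$. The terms that depend on a single port cancel along the walk. By (\ref{eq:sigma}), the left side of (\ref{eq:flat}) is therefore $\sum_{k\sim l}n_{kl}\Omega_{kl}$, summed over ordered pairs, where
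\[
n_{kl}=\sum_{s:\ l\preceq j_s}\bigl([k\preceq i_s]-[k\preceq i_{s+1}]\bigr).
\]
Here $[\cdot]$ is $1$ if the condition holds and $0$ otherwise.

Suppose that $k\sim l$ and $n_{kl}\ne0$. The differences in parentheses add up to zero over all $s$. Hence there are two indices $s,s'$ with nonzero difference such that $l\preceq j_s$ and $l\not\preceq j_{s'}$. Let $j$ be $j_s$ or $j_{s'}$. Then $j$ has the same view $h$ on its two neighbours in the walk, and $k\preceq i$ holds for exactly one neighbour $i$ of these two. As $h$ is an ancestor of both, we have $h\prec k\preceq i$. By the definition of a view, $k\not\sim j$ and $\view_j(k)=h$.

Since $l\preceq j_s$ and $l\sim k$, the view $\view_k(j_s)$ exists and satisfies $l\preceq\view_k(j_s)$. So $\{k,j_s\}$ has full rank and $k\in K$. Then $k$ is not instrumented, and $\{k,j_{s'}\}$ has full rank too. It follows that the ports $(k,\view_k(j_s))^+$ and $(k,\view_k(j_{s'}))^+$ both lie in our signed piece. They are distinct because $l\not\preceq j_{s'}$. Thus they form a one-sided cycle of length two. This contradiction proves (\ref{eq:flat}).

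By (\ref{eq:flat}), there are matrices $Z_{a^\pm}$ such that $\Sigma_{pq}=Z_{b^-}-Z_{a^+}$ for every edge $i^+j^-$ with ports $a^+,b^-$. Now (\ref{eq:T}) factors as
\[
T_{ij}=\bigl(\diag(C_a^T,I)E(-Z_{a^+})\bigr)\bigl(E(Z_{b^-})\diag(I,C_b)\bigr).
\]
Assign the first factor to the edge $a^+$ of $\Gamma^\pm$ and the second to $b^-$, and use inverses in the opposite direction. Then $T_w$ is the product of these factors along the projection of $w$.
\end{proof}

\section{Turning Products into Sums}\label{sec:limit}

Orient each edge of $\tilde\Gamma$ from its node to its piece, and let $\mathcal Z$ be the real vector space of circulations. A closed walk $w$ at $r^+$ defines $z_w\in\mathcal Z$ by counting the traversals of each port with their direction. By lifting, the $z_w$ span $\mathcal Z$. We regard oriented cycles as circulations. A circulation \emph{passes through} a signed node if it is nonzero on one of its ports.

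Let $\Omega^\circ=(\Omega_{kl})_{k,l\ge1}$, and let $R=(R_j)_{j\in K}$ be $d\times d$ matrices. For a port $a$ of $j$, the matrix $C^\circ_a=C_a-\Omega_{0j}$ depends only on $\Omega^\circ$. For $z\in\mathcal Z$, extended by zero to $\Gamma^\pm$, define
\[
\Delta_{j^\pm}(z)=\sum_{a\text{ port of }j}z(a^\pm)\,C^\circ_a,\qquad
X(z)=\sum_{j\in K}\bigl(\Delta_{j^+}(z)R_j\bigr)^T,\qquad
Y(z)=\sum_{j\in K}\Delta_{j^-}(z)R_j,
\]
\[
N(z)=\begin{pmatrix}X(z)&0\\ Y(z)&-Y(z)\end{pmatrix}.
\]
If $K$ is not bipartite, then $Y(z)=X(\iota z)^T$.

For invertible $R_j$ and $t>0$, let $\theta(t)$ be the point with all $\Lambda_i=I$, the given $\Omega^\circ$, and
\[
\Omega_{00}=t^3I,\qquad \Omega_{0j}=tR_j^{-1}\ \ (j\in K),\qquad \Omega_{0j}=0\ \ (j\notin K,\ j\ge1).
\]
This point lies in $\Theta$ because $K$ is free. If $R$ is real and $\Omega^\circ$ is real and positive definite, then $\Omega$ is positive definite for large $t$, since the Schur complement of $\Omega_{00}$ is $\Omega^\circ-O(1/t)$.

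At $\theta(t)$ we replace every $H_{ij}$ by $t^3G_iH_{ij}G_j^T$, where $G_i=\diag(R_i^T/t,\,t^{-3}I)$. Up to the common factor $t^3$, this is a change of basis in each $W_i$ that preserves $U_i$ and $P$. The common factor affects neither the projective solutions nor the weights of closed walks. All statements about $\theta(t)$ refer to these rescaled matrices.

\begin{lemma}\label{lem:limit}
Let $w$ be a walk that starts at $r^+$, and let $t\to\infty$. Then $T_w\to I$ if $w$ ends at a positive node, and $T_w\to E(I)$ if it ends at a negative node. If $w$ is closed, then $t(T_w-I)\to N(z_w)$.
\end{lemma}

\begin{proof}
We have $C_aR_i/t=I+C_a^\circ R_i/t$ and $\Sigma_{pq}=t^3I+O(t)$. So the rescaled weights are
\[
T_{ij}=E(I)+t^{-1}\diag\bigl((C^\circ_aR_i)^T,\,C^\circ_bR_j\bigr)+O(t^{-2}).
\]
This gives the first claim. Consider two steps from $i^+$ via $j^-$ to $k^+$ that use the ports $a,b,b',a'$ in this order. Their weight is
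\[
T_{ij}T_{kj}^{-1}=I+(T_{ij}-T_{kj})T_{kj}^{-1}
=I+t^{-1}\diag\bigl((C^\circ_aR_i-C^\circ_{a'}R_k)^T,\,-(C^\circ_{b'}-C^\circ_b)R_j\bigr)E(-I)+O(t^{-2}).
\]
The ports $a,b'$ are used to leave a node, and $b,a'$ to enter one. Along a closed walk, the terms of order $t^{-1}$ add up to $\diag(X(z_w),-Y(z_w))E(-I)=N(z_w)$.
\end{proof}

Call a $d$-dimensional subspace \emph{good} if the maps $(x,y)\mapsto x$ and $(x,y)\mapsto x+y$ are both injective on it.

\begin{lemma}\label{lem:good}
Suppose that for large $t$ there is a fixed finite number of projective solutions at $\theta(t)$, and that their subspaces $U'_r$ converge to good subspaces. Then generically every projective solution is admissible at all nodes.
\end{lemma}

\begin{proof}
We have $(x,y)E(I)=(x+y,y)$. By Lemma~\ref{lem:limit}, all subspaces obtained by transporting $U'_r$ converge to complements of $P$. So the conclusion holds at $\theta(t)$ for large $t$. The parameters with a projective solution that is not admissible at some node form a Zariski-closed set, because Grassmannians are projective varieties.
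\end{proof}

It remains to see which matrices $X(z)$ and $Y(z)$ occur. For $v=j^\pm$, the scalar substitution turns $\Delta_v(z)$ into $\delta_v(z)I$, where $\delta_v(z)$ is a linear form in the variables $\omega_{mj}$.

\begin{lemma}\label{lem:free}
Let $z\in\mathcal Z$.
\begin{enumerate}
\item We have $\delta_v(z)\ne0$ if and only if $z$ passes through $v$. In this case $\Delta_v(z)$ is invertible for generic $\Omega^\circ$.
\item Let $\Omega^\circ$ be generic, and let $z$ pass through a positive node. Then invertible $R_j$ can be chosen so that $X(z)$ is any prescribed invertible matrix. If $K$ is bipartite and $z$ also passes through a negative node, an invertible $Y(z)$ can be prescribed at the same time. For real data, $R$ can be chosen real.
\end{enumerate}
\end{lemma}

\begin{proof}
The values of $z$ on the ports of $v$ add up to zero. So we may replace $C^\circ_a$ by $C_a$ in $\Delta_v(z)$, and the first item follows from Observation~\ref{obs:indep}.

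For the second item, let $z$ pass through $i^+$. Take all matrices $R_k$ with $k\neq i$ to be small nonzero multiples of $I$, and solve for $R_i$. The result is invertible. If $K$ is bipartite, $\tilde\Gamma$ contains one copy of each node, so $X(z)$ and $Y(z)$ depend on disjoint sets of the $R_k$. We then treat $Y(z)$ separately in the same way.
\end{proof}

\section{Components with Several Solutions}

In types I--IV there is no one-sided cycle. Indeed, $\Gamma^\pm$ is a forest in types I and II. In type III it has exactly one cycle by (\ref{eq:rank}). This cycle is mapped to itself by $\iota$ and so contains both signs. In type IV the claim is part of the definition. Thus Lemma~\ref{lem:flat} applies throughout this section.

\begin{lemma}\label{lem:I-II}
Generically, the solutions of $K$ form a set of dimension $d^2$ in type I and of dimension $d(d-1)/2$ in type II. For generic real parameters, the real solutions have the same dimension. In type II with $d=1$ there are exactly two solutions, and both are real for real parameters.
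\end{lemma}

\begin{proof}
All closed walks have weight $I$. In type I, the graph $K$ is bipartite, since otherwise (\ref{eq:rank}) would be negative. By Lemma~\ref{lem:walks}, the projective solutions form the whole Grassmannian, which has dimension $d^2$ over both $\mathbb C$ and $\mathbb R$.

In type II, the graph $K$ is not bipartite, and $F_u$ is symmetric by (\ref{eq:double}). The projective solutions are the maximal isotropic subspaces of this nondegenerate form. They form a variety of pure dimension $d(d-1)/2$. For real parameters, $F_u$ has signature $(d,d)$ because $U_r$ is isotropic. The real maximal isotropic subspaces are then parametrized by the orthogonal group $O(d)$.

In both types, admissibility is an open condition that the true solution satisfies. This gives the dimensions. In type II with $d=1$ there are two isotropic lines. At $\theta(t)$ we have $F_u\to E(1)J=\sm{0&1\\1&1}$. The isotropic lines of this form are spanned by $(1,0)$ and $(1,-2)$. Both are good, so Lemma~\ref{lem:good} applies.
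\end{proof}

In types III and IV, the graph $\tilde\Gamma$ has a single cycle $c$. Choose $r$ such that $r^+$ lies on $c$, and let $g$ be the weight of a lift of $c$. The weights of the closed walks at $r^+$ are the integer powers of $g$. All eigenvectors below are row vectors.

\begin{lemma}\label{lem:III-IV}
In types III and IV, the matrix $g$ generically has $2d$ distinct eigenvalues, and the solutions of $K$ are as follows.
\begin{enumerate}
\item In type IV, $U'_r$ is the span of the eigenvectors for any $d$ eigenvalues. There are $\binom{2d}{d}$ solutions.
\item In type III, the eigenvalues form $d$ pairs $\{\zeta,1/\zeta\}$, and $U'_r$ is spanned by one eigenvector from each pair. There are $2^d$ solutions.
\end{enumerate}
For generic real parameters, at least two solutions are real. On a nonempty open set of real parameters, all of them are real.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:free} with real $R$ and a real positive definite $\Omega^\circ$. In both types we prescribe $X=X(c)=\diag(\alpha_1,\dots,\alpha_d)$ with distinct positive entries. Let $e_1,\dots,e_d$ be the unit vectors.

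\emph{Type IV.} Prescribe also $Y(c)$, with distinct positive eigenvalues $\beta_s$ and real eigenvectors $y_s$. Then $N(c)$ has the $2d$ distinct eigenvalues $\alpha_s$ and $-\beta_s$. Its eigenvectors are $(e_s,0)$ and $(x_s,y_s)$, where
\[
x_s=-\beta_sy_s(X+\beta_sI)^{-1},\qquad x_s+y_s=y_sX(X+\beta_sI)^{-1}.
\]
Both vectors are images of $y_s$ under invertible linear maps. So for generic $y_1,\dots,y_d$, any $d$ of the vectors $e_s,x_s$ are independent, and so are any $d$ of the vectors $e_s,x_s+y_s$. Hence any $d$ of the $2d$ eigenvectors span a good subspace. By Lemma~\ref{lem:limit}, the matrix $g$ has simple real eigenvalues at $\theta(t)$ for large $t$, and its eigenvectors converge to those of $N(c)$. The first item follows from Lemmas~\ref{lem:walks} and~\ref{lem:good}.

\emph{Type III.} Since $\kappa=0$, the involution $\iota$ fixes no vertex. It maps nodes to nodes, so it reverses no edge. Therefore it acts on $c$ as the rotation by half a turn. Let $u$ be a lift of the half of $c$ from $r^+$ to $r^-$, and let $F=F_u$. By (\ref{eq:double}) we have $g=FF^{-T}$, and hence $gFg^T=F$.

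From $\iota c=c$ we get $Y(c)=X^T=X$. So $N(c)$ has the eigenvalues $\alpha_s$ and $-\alpha_s$, with eigenvectors $(e_s,0)$ and $(e_s,-2e_s)$. At $\theta(t)$, the eigenvalues of $g$ are $1\pm\alpha_s/t+o(1/t)$. For large $t$ they are real, distinct, and different from $\pm1$. The last two properties therefore hold generically.

If $f,f'$ are eigenvectors of $g$ with eigenvalues $\zeta,\zeta'$, then $fFf'^T=\zeta\zeta'fFf'^T$. As $F$ is nondegenerate and the eigenvalues are simple, they form reciprocal pairs, and $fFf'^T\ne0$ exactly when $\zeta\zeta'=1$. By Lemma~\ref{lem:walks}, the projective solutions are the $2^d$ subspaces in the second item. At $\theta(t)$, the two eigenvalues $1\pm\alpha_s/t+o(1/t)$ form a pair. So each limit subspace is spanned by one of $(e_s,0)$ and $(e_s,-2e_s)$ for each $s$. It is good, and Lemma~\ref{lem:good} applies.

\emph{Real solutions.} For real parameters, the set of eigenvalues of $g$ on $U_r$ is closed under conjugation. So is the complementary set, which gives a second real solution in both types. Near $\theta(t)$, all eigenvalues are real, and so are all solutions.
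\end{proof}

\section{Components with One Solution}\label{sec:unique}

Let $K$ have type V. If $\mu+\kappa\le1$, then $K$ is bipartite, $\mu=1$, and the cycle is one-sided. Hence one of the following holds:
\begin{itemize}
\item[(a)] there is a one-sided cycle;
\item[(b)] there is none, and $\kappa\ge2$;
\item[(c)] there is none, $\mu\ge1$, and $\mu+\kappa\ge2$.
\end{itemize}
In each case we compute from $\Sigma$ a matrix with row space $U_r$, for a suitable node $r$.

\subsection{One-Sided Cycles}

In case (a), we may apply $\iota$ and assume that the nodes of the one-sided cycle $c$ are positive. Let $r^+$ be one of them, and let $g$ be the weight of a lift of $c$.

\begin{lemma}\label{lem:a}
Generically, the row space of $g-I$ is $U_r$.
\end{lemma}

\begin{proof}
The lift enters and leaves every negative node by the same port. By (\ref{eq:T}), the lower right block of $g$ is thus $I$. The last $d$ columns of $g-I$ vanish, so its row space is contained in $U_r$. By Lemmas~\ref{lem:limit} and~\ref{lem:free}, we can make the upper left block of $t(g-I)$ converge to an invertible matrix. So $g-I$ generically has rank $d$.
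\end{proof}

\subsection{Two Odd Pieces}

In case (b), take a path in $\Gamma$ between two distinct odd pieces. Choose signs along it to obtain a path $\pi$ in $\Gamma^\pm$. After applying $\iota$ if necessary, $\pi$ contains a positive node $r^+$. Write $\pi=\pi_1^{-1}\pi_2$, where $\pi_1$ and $\pi_2$ start at $r^+$. Their endpoints are fixed by $\iota$, so $\pi_k(\iota\pi_k)^{-1}$ is a walk from $r^+$ to $r^-$. Let $u_k$ be a lift of it, and put $g=T_{u_2}T_{u_1}^{-1}$.

\begin{lemma}\label{lem:b}
The characteristic polynomial of $g$ is the square of a monic polynomial $\chi$. Generically, the row space of $\chi(g)$ is $U_r$.
\end{lemma}

\begin{proof}
The projection of $u_k\cdot\iota u_k$ reduces to the empty walk. By Lemma~\ref{lem:flat} and (\ref{eq:double}), the form $F_{u_k}$ is symmetric. Hence the diagonal blocks of $T_{u_k}$ are $A_k$ and $A_k^T$ for some matrix $A_k$. The diagonal blocks of $g$ are then $A_2A_1^{-1}$ and $(A_1^{-1}A_2)^T$, and they have the same characteristic polynomial $\chi$. By the Cayley--Hamilton theorem, only the lower left block of $\chi(g)$ can be nonzero. So its row space is contained in $U_r$.

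The circulation of $u_2u_1^{-1}$ is $z=\pi-\iota\pi$. The paths $\pi$ and $\iota\pi$ have no common edge, so $z$ passes through $r^+$. By Lemma~\ref{lem:free}, we can make $X=X(z)$ diagonal with distinct nonzero entries $\alpha_s$. Since $\iota z=-z$, we get $N(z)=\sm{X&0\\-X&X}$. This matrix has one Jordan block of size two for each $\alpha_s$. By Lemma~\ref{lem:limit}, $t^d\chi(g)$ converges to $\prod_s(N(z)-\alpha_sI)$, which has rank $d$. So $\chi(g)$ generically has rank $d$.
\end{proof}

\subsection{Two Independent Cycles}

In case (c) we have $\dim\mathcal Z\ge2$. Every nonzero circulation has a cycle in its support, and hence passes through nodes of both signs. Choose a spanning tree of the component of $r^+$ in $K^\pm$. Let $g_1,\dots,g_m$ be the weights of the fundamental closed walks at $r^+$. Their circulations span $\mathcal Z$. Let $\mathcal T$ be the algebra of all linear maps of $W_r$ that preserve $U_r$. It consists of the lower block triangular matrices and has dimension $3d^2$. All algebras below contain the identity.

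\begin{lemma}\label{lem:c}
Generically, $g_1,\dots,g_m$ generate $\mathcal T$.
\end{lemma}

\begin{proof}
It suffices to show that the $N(z)$, $z\in\mathcal Z$, generate $\mathcal T$ for generic $(\Omega^\circ,R)$. By Lemma~\ref{lem:limit}, some $3d^2$ products of the matrices $t(g_k-I)$ are then independent at $\theta(t)$ for large $t$, and generating $\mathcal T$ is a Zariski-open condition. The conditions that we check below are Zariski-open in $(\Omega^\circ,R)$. So we may verify each at a point of its own, at which the $R_j$ may be singular.

\emph{Step 1: The $X(z)$ generate the full matrix algebra $\mathbb C^{d\times d}$, and so do the $Y(z)$.}
A diagonal matrix with distinct entries and the all-ones matrix generate $\mathbb C^{d\times d}$. It is therefore enough to realize any pair of symmetric matrices as $X(z),X(z')$. Let $c$ be a cycle of $\tilde\Gamma$ and $j^+$ a node on it.

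Suppose that some cycle $c'$ avoids $j^+$. It contains a node $i^+\ne j^+$. For generic $\Omega^\circ$, we can prescribe $X(c')$ by solving for $R_i$. We can then prescribe $X(c)$ by solving for $R_j$, which does not occur in $X(c')$.

Otherwise every nonzero circulation passes through $j^+$. By Lemma~\ref{lem:free}, the map $z\mapsto\delta_{j^+}(z)$ is injective, so there are $z,z'$ with linearly independent forms. Set $R_j=I$ and all other $R_k=0$. Substituting suitable symmetric matrices for the variables $\omega_{kl}$ gives any pair of symmetric matrices. The argument for $Y$ is the same with negative nodes.

\emph{Step 2: Two independent functionals.}
Use the scalar substitution and $R_j=\rho_jI$. Then $X(z)=\xi(z)I$ and $Y(z)=\eta(z)I$, where
\[
\xi(z)=\sum_j\delta_{j^+}(z)\rho_j,\qquad\eta(z)=\sum_j\delta_{j^-}(z)\rho_j .
\]
For $z\ne0$, both are nonzero polynomials in $\omega$ and $\rho$. We claim that for generic $\omega$ and $\rho$, the functionals $\xi$ and $\eta$ on $\mathcal Z$ are linearly independent.

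Let $K$ be non-bipartite. The circulations with $\iota z=z$ correspond to the circulations of $\Gamma$ and form a space of dimension $\mu\ge1$. By (\ref{eq:rank}), those with $\iota z=-z$ form a space of dimension $\mu+\kappa-1\ge1$. On the first space $\eta=\xi\ne0$, and on the second $\eta=-\xi\ne0$. This proves the claim.

Let $K$ be bipartite, and suppose that the claim fails. Take cycles $c,c'$ with different edge sets. Then $\xi(c)\eta(c')=\xi(c')\eta(c)$ identically. Since $\xi$ and $\eta$ involve disjoint sets of the $\rho_j$, comparing coefficients gives
\begin{equation}\label{eq:cross}
\delta_v(c)\,\delta_{v'}(c')=\delta_v(c')\,\delta_{v'}(c)
\end{equation}
for all nodes $v,v'$ of $\tilde\Gamma$ with opposite signs. Assume first that some node $v$ lies on only one of the cycles, say on $c$. Choose $v'$ on $c'$ with the opposite sign. Then only the right side of (\ref{eq:cross}) vanishes, a contradiction.

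So $c$ and $c'$ have the same nodes. At some node $v$ they use different pairs of ports. By Lemma~\ref{lem:free}, the forms $\delta_v(c)$ and $\delta_v(c')$ are then linearly independent. Choose $v'$ on the cycles with the opposite sign. All four forms in (\ref{eq:cross}) are nonzero. By unique factorization, $\delta_v(c)$ is proportional to $\delta_{v'}(c)$, and $\delta_v(c')$ to $\delta_{v'}(c')$. But $v$ and $v'$ are copies of distinct nodes $i$ and $j$, and their forms can share only the variable $\omega_{ij}$. So $\delta_v(c)$ and $\delta_v(c')$ are both multiples of $\omega_{ij}$, again a contradiction.

\emph{Step 3: The algebra.}
Consider the homogeneous linear system
\begin{equation}\label{eq:split}
ZX(z)+Y(z)Z+\tau Y(z)=0\qquad(z\in\mathcal Z)
\end{equation}
in a matrix $Z$ and a scalar $\tau$. At the point of Step~2, it reads $\xi(z)Z+\eta(z)(Z+\tau I)=0$ and has only the zero solution. So it has only the zero solution generically.

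Let $\mathcal A\subseteq\mathcal T$ be generated by the $N(z)$. By Step~1, $U_r$ and $W_r/U_r$ are simple $\mathcal A$-modules. They are not isomorphic, since an isomorphism would solve (\ref{eq:split}) with $\tau=0$. By the density theorem, the projection of $\mathcal A$ to the two diagonal blocks is onto $\mathbb C^{d\times d}\times\mathbb C^{d\times d}$. Its kernel is a space of lower left blocks that is closed under multiplication by arbitrary matrices on both sides. Thus the kernel is zero or consists of all such blocks. If it were zero, $\mathcal A$ would be semisimple, and $U_r$ would have an invariant complement $\{(yZ,y)\}$. This $Z$ would solve (\ref{eq:split}) with $\tau=1$. Hence $\mathcal A=\mathcal T$.
\end{proof}

\subsection{Computing the Formula}

\begin{lemma}\label{lem:formula}
In type V, all effects in $K$ are identifiable. An arithmetic circuit with divisions that generically computes them from $\Sigma$ can be constructed deterministically in time polynomial in $n$ and $d$.
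\end{lemma}

\begin{proof}
Graph searches determine which of (a), (b), and (c) holds and find the walks used above. We compute their weights in the observable basis. Characteristic polynomials and inverses have circuits of polynomial size by Newton's identities and the Cayley--Hamilton theorem. These circuits divide only by integers and by the determinant of the matrix to be inverted.

Consider generic real parameters. We first compute a real matrix $\Phi$ with row space $U_r$. In case (a), let $\Phi=g-I$. In case (b), let $\Phi=\chi(g)$, where $\chi$ is obtained from the power sums $\tr(g^k)/2$ of its roots.

In case (c), write $2d\times2d$ matrices as rows of length $4d^2$. Let $e$ be the row of the identity, and let $\hat g_k$ be the matrix of right multiplication by $g_k$. Put
\[
Q_0=e^Te,\qquad Q_{s+1}=Q_s+\sum_k\hat g_k^TQ_s\hat g_k .
\]
All summands are positive semidefinite, so their row spaces add. The row space of $Q_s$ is therefore spanned by the products of at most $s$ of the $g_k$. By Lemma~\ref{lem:c}, the row space of $Q=Q_{3d^2}$ is the real part of $\mathcal T$. As $Q$ is symmetric, its characteristic polynomial is $x^{d^2}h(x)$ with $h(0)\ne0$, and the rows of $h(Q)$ span the Euclidean orthogonal complement of this row space. Read these rows as $2d\times2d$ matrices and transpose them. The resulting matrices span $\{A:\tr(AT)=0\text{ for all }T\in\mathcal T\}$. This is the space of maps that send $W_r$ into $U_r$ and $U_r$ to zero. We stack the matrices to obtain $\Phi$.

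Split $\Phi=(\Phi_1,\Phi_2)$ into two blocks of $d$ columns. Since $U_r$ is the row space of $(I,-\Lambda_r)$, the matrix $\Phi_1$ has rank $d$, and
\[
\Lambda_r=-(\Phi_1^T\Phi_1)^{-1}\Phi_1^T\Phi_2 .
\]
This identity of rational functions holds for generic real parameters, and hence generically. By Lemma~\ref{lem:fibre}, $\Lambda_r$ is identifiable. Equation (\ref{eq:propagate}) gives the other effects.
\end{proof}

\section{The Final Algorithm}

\begin{algorithm}[h]
\caption{Identification in dimension $d$}\label{alg}
\textbf{Input}: A tree-shaped mixed graph $M$ and the dimension $d$\\
\textbf{Output}: For each $\Lambda_i$, the generic number of solutions and a description of them
\begin{algorithmic}[1]
\STATE Compute all views, the full-rank edges, and the components.
\FOR{each component $K$}
\IF{$K$ contains an instrumented node $r$}
\STATE Report one solution, with $\Lambda_r=\Sigma_{r0}\Sigma_{p(r)0}^{-1}$.
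\ELSE
\STATE Build the view graph and the skeleton. Report the type and its entry in Table~\ref{tab}.
\STATE In type II, output a circuit for the form $F_u$ of Lemma~\ref{lem:I-II}.
\STATE In types III and IV, output a circuit for the matrix $g$ of Lemma~\ref{lem:III-IV}.
\STATE In type V, output the circuit of Lemma~\ref{lem:formula}.
\ENDIF
\STATE Express the other effects of $K$ through $\Lambda'_r$, using (\ref{eq:propagate}) along a spanning tree.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} is correct for every $d\ge1$. More precisely:
\begin{enumerate}
\item If the component of $i$ is not free, then $\Lambda_i$ is identifiable. Otherwise its generic number of values is given by Table~\ref{tab}. Each entry of $\Lambda_i$ takes as many values as $\Lambda_i$ does.
\item An identifiable effect is a rational function of $\Sigma$. Every other effect has at least two real values for almost all real parameters.
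\item The classification of all effects can be computed deterministically in time $O(n^2)$, and also deterministically in space $O(\log n)$. The circuits can be constructed deterministically in time polynomial in $n$ and $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:components}, the values of $\Lambda'_i$ correspond bijectively to the solutions of the component of $i$. These are determined by Lemma~\ref{lem:components} if the component is not free, by Lemma~\ref{lem:I-II} in types I and II, by Lemma~\ref{lem:III-IV} in types III and IV, and by Lemma~\ref{lem:formula} in type V. Together with Lemma~\ref{lem:entries}, this proves the first two items. The circuits for $F_u$ and $g$ are products along walks of polynomial length, and the remaining circuits come from Lemma~\ref{lem:formula} and (\ref{eq:propagate}).

For a fixed $j$, one pass down the tree gives all views $\view_j(i)$. The components, view graphs, and skeletons have total size $O(n^2)$. Graph searches find their connected components and $2$-colourings, and hence $\mu$ and $\kappa$. If $K$ is bipartite and $\mu=1$, the type is IV exactly when deleting either colour class from $\Gamma$ leaves a forest. All of this takes time $O(n^2)$ on a word RAM.

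For the space bound, a view is found by following parent pointers. So adjacency in the full-rank graph and in the view graphs can be decided in logarithmic space. Undirected reachability is in $\mathsf L$ \citep{reingold}. A connected graph is bipartite if and only if the two copies of a vertex are disconnected in its double cover. Connected components are counted by counting the vertices that reach no smaller vertex. Forests are recognized from the numbers of vertices, edges, and connected components. The classification is thus a composition of a constant number of logarithmic-space computations.
\end{proof}

For $d=1$, the isotropic lines of $F_u$ and the eigenvectors of $g$ need one square root, and we recover the square-root expressions of \citet{gupta}. Such expressions take only two values, so they cannot describe types III and IV for $d\ge2$.

\subsection{Lower Bounds}

\begin{corollary}\label{cor:L}
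For every fixed $d\ge1$, deciding whether a given effect in a tree-shaped SCM is identifiable is $\mathsf L$-complete under $\mathsf{NC}^1$ reductions.
\end{corollary}

\begin{proof}
Membership follows from Theorem~\ref{thm:main}. Undirected reachability is $\mathsf L$-hard under these reductions \citep{cook}. Let $G$ be a graph with vertices $s$ and $s'$. Give the root one child $h$, and make the vertices of $G$ the children of $h$. Let the missing edges be $\{0,s\}$ and the edges of $G$. Then every view is $h$, the full-rank edges are those of $G$, and only $s$ is instrumented. If $s'$ is connected to $s$, then $\Lambda_{s'}$ is identifiable. Otherwise the component of $s'$ is free, with at most one piece and at most one port per node. It has type I or II, so $\Lambda_{s'}$ is not identifiable.
\end{proof}

By Theorem~\ref{thm:main}, the generic number of solutions of the whole model is a product of entries of Table~\ref{tab} and is computable in polynomial time. This changes when each node has its own dimension and the $\Lambda_i$ are rectangular. The proof uses the link between B\'ezout numbers and graph orientations, which is known from rigidity theory \citep{bartzos}.

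\begin{theorem}\label{thm:hard}
For tree-shaped SCMs whose nodes have dimension $1$ or $2$, computing the generic number of complex solutions is $\#\mathsf P$-hard, even when it is finite.
\end{theorem}

\begin{proof}
Counting the Eulerian orientations of $4$-regular multigraphs is $\#\mathsf P$-hard \citep{huang}. Subdividing every edge twice preserves this number and gives a simple graph $G$ with degrees $2$ and $4$. Take a scalar root. For each vertex $i$ of $G$, add a path $0\to p_i\to i$, where $p_i$ has dimension $d_i=\deg(i)/2$ and $i$ is scalar. Let the missing edges be the pairs $\{0,p_i\}$ and the edges of $G$.

The first kind of edge determines $\Lambda'_{p_i}$. The edges of $G$ give the equations $(1,-\Lambda'_i)S_{ij}(1,-\Lambda'_j)^T=0$. These are $\sum_id_i$ bilinear equations on an affine chart of $\prod_i\mathbb P^{d_i}$. The matrices $S_{ij}$ of different edges consist of disjoint entries of $\Sigma$. So for a generic symmetric $\Sigma$, the equations have generic coefficients. By the multihomogeneous B\'ezout theorem \citep{sommese}, such a system has all its solutions in the chart, and their number is the coefficient of $\prod_ix_i^{d_i}$ in $\prod_{\{i,j\}\in G}(x_i+x_j)$. This coefficient is the number of Eulerian orientations of $G$. It is positive, so the image of (\ref{eq:sigma}) is Zariski dense among the symmetric matrices. The count therefore also holds for generic parameters.
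\end{proof}

\end{document}
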